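\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{cite}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eb}{\bar{\varepsilon}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf A Converse Theorem for Composite Lyapunov Functions: Asymptotic and Fixed-Time Stability under a Varying Time Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The composite Lyapunov method proves stability of a singularly perturbed system by adding a Lyapunov function of the reduced dynamics to one of the boundary layer, and bounding two interconnection terms. We determine exactly when this can be done. The vector fields and the quasi-steady state are only assumed continuous, and the boundary layer is assumed to have a Lyapunov function. We show that a composite Lyapunov function valid for $\eps\le\eb$ exists if and only if the origin is uniformly globally asymptotically stable when $\eps$ varies arbitrarily in $[0,\eb]$, the value $0$ standing for reduced and boundary layer motions. The interconnection conditions, written in terms of the decay rates of the two functions, are then necessary as well, and the supremum of the thresholds they certify is the true margin for varying $\eps$. The same holds for fixed-time stability with vanishing transit times near the origin and infinity, where the certificates also recover the worst-case settling time. Finally, we exhibit a planar system that is fixed-time stable for every constant $\eps$ and has no composite Lyapunov function.
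\end{abstract}

\section{Introduction}
\subsection{Literature Review}
Feedback loops that join a slow subsystem to a fast one are modeled by equations of the form
\begin{subequations}\label{sys}
\begin{align}
\dot x&=f(x,z),\\
\eps\dot z&=g(x,z),
\end{align}
\end{subequations}
with $x\in\R^N$, $z\in\R^M$ and $\eps>0$ small. One wishes to infer the stability of \eqref{sys} from that of its reduced and boundary layer dynamics \cite{KKO,khalil}. Without further hypotheses, this yields only semiglobal practical stability \cite{TMN}.

The standard route to exact convergence is the composite Lyapunov method of Saberi and Khalil \cite{SK}. It takes a Lyapunov function $V$ of the reduced dynamics and a Lyapunov function $W$ of the boundary layer. If two interconnection terms obey suitable bounds, a weighted sum of $V$ and $W$ decreases for all $\eps$ below an explicit threshold. Tang, Krstic and Poveda \cite{TKP} carried the method over to non-Lipschitz systems and to fixed-time stability in the sense of \cite{polyakov}, and then to systems with inputs \cite{TKP2}. Their bounds contain diagonal terms that are absent from \cite{SK}. In their gradient flow example the certified threshold is $10^{-15}$, although simulations converge at $\eps=10^{-3}$. Such conservatism is one motivation for the later small-gain approach of \cite{TKP3}. Sufficient conditions with a state-dependent parameter are given in \cite{LJ}.

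When no suitable $V$ and $W$ are found, or the threshold is poor, these results do not say whether the fault lies with the chosen functions or with the method. Composite functions are known to exist under exponential stability and smoothness hypotheses \cite{CG}, \cite[Thm.~11.4]{khalil}, and for classes of homogeneous systems \cite{mendoza}. We know of no characterization of the systems that have one, or of the best threshold that one can certify.

General converse theorems do not settle the matter. Applied to \eqref{sys} with a fixed $\eps$, as in \cite{lopez}, they give a function that depends on $\eps$. The theorems for uncertain systems \cite{LSW,CLS,TP} need compact velocity sets, whereas $g/\eps$ is unbounded as $\eps\to0$. If time is rescaled to make the velocity sets compact, every point of the quasi-steady state manifold becomes an equilibrium, and asymptotic stability is lost.

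\subsection{Contributions}
We show that the composite method tests exactly one property: stability when $\eps$ is allowed to \emph{vary} in an interval $[0,\eb]$. We assume that $f$, $g$ and the quasi-steady state are continuous, and that the boundary layer has a Lyapunov function.

Theorem~\ref{thm1} states that this property is equivalent to the existence of a $C^1$ Lyapunov function independent of $\eps$. It also states that the function can always be taken of the form $V+W$, with each interconnection term bounded separately. Hence the best threshold of the method equals the stability margin for varying $\eps$ (Corollary~\ref{cor}). Theorem~\ref{thm2} is the fixed-time version, for transit times that vanish near the origin and infinity. It shows that the settling time bound can also be made arbitrarily close to the truth. Under a uniqueness condition and a local cone condition, it suffices to test piecewise constant signals $\eps(t)>0$ (Theorem~\ref{thm3}).

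The interconnection conditions that we prove necessary have the shape of those in \cite{TKP}, but they compare with the actual decay rates of $V$ and $W$. We do not recover the power-law rates of \cite{TKP}, or bounds on $W$ that are uniform in $x$. Section~\ref{sec:ex} shows that neither the hypotheses of \cite{TKP} nor those of \cite{SK} are necessary as they stand. In particular, the diagonal terms introduced in \cite{TKP} are needed for the converse to hold.

The proofs adapt three known ideas. Solutions with two clocks are a variant of the graph completions of impulsive control \cite{BR}. Lyapunov functions built from chains go back to Conley \cite{conley}, and smooth versions for cone fields appear in \cite{FS,BS}. Rescaling a Lyapunov function to change its dissipation rate is the device of \cite{ST}. The new steps are a compactness lemma that allows the fast clock to diverge, and a rescaling that separates the two interconnection terms.

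Section~\ref{sec:pre} contains the definitions and Section~\ref{sec:main} the main results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:grad} estimates the margin of a fixed-time gradient flow. Section~\ref{sec:ex} gives three planar examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Standing Assumptions}
We write $n=N+M$, $\zeta=(x,z)\in\R^n$, $F=(f,0)$ and $G=(0,g)$, so that \eqref{sys} reads $\dot\zeta=F+G/\eps$. For a vector field $Y$ we set $L_Y\Psi=\langle\nabla\Psi,Y\rangle$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are those of \cite{khalil}; their members are continuous. Finally, $\lceil s\rfloor^p=|s|^p\operatorname{sign}(s)$.

\vspace{0.1cm}
\begin{assumption}\label{a1}
The functions $f,g$ are continuous and $f(0,0)=0$. There is a continuous $h:\R^N\to\R^M$ with $h(0)=0$ whose graph $\cM$ is the zero set of $g$. \QEDB
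\end{assumption}

\vspace{0.1cm}
The \emph{reduced dynamics} are $\dot x=f(x,h(x))$. The \emph{boundary layer dynamics} are $dz/d\tau=g(x,z)$ with $x$ frozen. We put $y=z-h(x)$.

\vspace{0.1cm}
\begin{assumption}\label{a2}
There is a $C^1$ function $W_b:\R^n\to\R_{\ge0}$ that vanishes exactly on $\cM$ and satisfies $L_GW_b<0$ off $\cM$. \QEDB
\end{assumption}

\subsection{Composite Lyapunov Functions}
\begin{definition}
Two $C^1$ functions $V:\R^N\to\R_{\ge0}$ and $W:\R^n\to\R_{\ge0}$ form a \emph{Lyapunov pair} if $V$ vanishes exactly at $0$, $W$ vanishes exactly on $\cM$, $V+W$ is radially unbounded, and
\begin{align*}
D_1(x)&:=-\tfrac{\partial V}{\partial x}f(x,h(x))>0\quad\text{for }x\ne0,\\
D_2(\zeta)&:=-\tfrac{\partial W}{\partial z}g(x,z)>0\quad\text{for }\zeta\notin\cM.
\end{align*}
We call $V+W$ their \emph{composite function}. \QEDB
\end{definition}

\vspace{0.1cm}
Assumption~\ref{a2} is thus necessary for a pair to exist. The interconnection terms are
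\[
I_1=\tfrac{\partial V}{\partial x}\big(f(x,z)-f(x,h(x))\big),\qquad I_2=\tfrac{\partial W}{\partial x}f(x,z).
\]
When $h$ is $C^1$, these are the terms of \cite{TKP} written in the coordinates $(x,z)$. Along \eqref{sys},
\begin{equation}\label{dot}
\tfrac{d}{dt}(V+W)=-D_1+I_1+I_2-D_2/\eps .
\end{equation}
We say that the pair satisfies the \emph{interconnection conditions} if, for some constants $\delta_i,c_i\ge0$ with $\delta_1+\delta_2<1$,
\begin{equation}\label{IC}
I_i\le\delta_iD_1+c_iD_2\quad\text{on }\R^n,\qquad i=1,2.
\end{equation}
Then \eqref{dot} is negative definite for all $\eps$ below the \emph{certified threshold} $1/(c_1+c_2)$.

The conditions of \cite{SK} (in their global form) and of \cite{TKP} reduce to \eqref{IC}. Their comparison functions are bounded by multiples of $\sqrt{D_1}$ and $\sqrt{D_2}$. Young's inequality removes the cross terms while keeping $\delta_1<1$, and multiplying $W$ by a small constant makes $\delta_2$ small. The alternative $\delta_2<0$ allowed in \cite{TKP} does not arise, since $I_2=0$ on $\cM$.

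\subsection{Stability under a Varying Parameter}
Fix $\eb>0$ and put $X=F+G/\eb$. If $\eps$ is a piecewise continuous function of time with values in $(0,\eb]$, locally bounded away from $0$, then \eqref{sys} becomes
\begin{equation}\label{clocks}
d\zeta=X(\zeta)\,dt+G(\zeta)\,d\sigma,
\end{equation}
where $d\sigma=(1/\eps-1/\eb)\,dt\ge0$. The next definition adds the limiting value $\eps=0$. Integrals are in the sense of Stieltjes.

\vspace{0.1cm}
\begin{definition}\label{defsol}
An \emph{$\eb$-solution} is a continuous curve $s\mapsto(t(s),\zeta(s))$, $s\in[0,1]$, with $t$ nondecreasing and $t(0)=0$, such that:
1) $dx=f(\zeta)\,dt$ on $[0,1]$;
2) on every compact subinterval on which $\zeta\notin\cM$, equation \eqref{clocks} holds for some continuous nondecreasing $\sigma$. \QEDB
\end{definition}

\vspace{0.1cm}
Up to reparametrization, this class contains the solutions of \eqref{sys} with $\eps(t)\le\eb$, the reduced solutions (for which $\zeta\in\cM$), and the boundary layer solutions (for which $t$ is constant). It is closed under restriction and concatenation. For a nonempty set $A\subset\R^n\setminus\{0\}$, define the \emph{transit time}
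\[
\cT(A)=\sup\{t(1):\ \zeta(0)\in A,\ \zeta(1)\in A\},
\]
where the supremum is over all $\eb$-solutions.

\vspace{0.1cm}
\begin{definition}\label{defstab}
System \eqref{sys} is \emph{$\eb$-stable} if there is $\beta\in\mathcal{KL}$ such that every $\eb$-solution satisfies
\begin{equation}\label{KL}
|\zeta(1)|\le\beta(|\zeta(0)|,t(1)).
\end{equation}
It is \emph{$\eb$-fixed-time stable} if, in addition, $T^*:=\cT(\R^n\setminus\{0\})$ is finite and
\begin{equation}\label{ends}
\lim_{r\to0}\cT(\{0<|\zeta|<r\})=\lim_{r\to\infty}\cT(\{|\zeta|>r\})=0.
\end{equation}
The \emph{margin} $\eps_{\max}\in[0,\infty]$ is the supremum of the $\eb$ for which \eqref{sys} is $\eb$-stable, and is $0$ if there are none. \QEDB
\end{definition}

\vspace{0.1cm}
The number $T^*$ is the worst-case settling time. The first limit in \eqref{ends} is the usual continuity of the settling time at the origin, and the second is its counterpart at infinity. Both follow from the inequality $\dot\Psi\le-k_1\Psi^{a_1}-k_2\Psi^{a_2}$, $0<a_1<1<a_2$, on which \cite{polyakov,TKP} are based.

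\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm1}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold, and let $\eb>0$. The following are equivalent.
\begin{itemize}
\item[(a)] System \eqref{sys} is $\eb$-stable.
\item[(b)] There is a $C^1$, positive definite, radially unbounded function $\Psi$, independent of $\eps$, whose derivative along \eqref{sys} is negative definite for every constant $\eps\in(0,\eb]$.
\item[(c)] For every $\eta\in(0,\frac12)$ there is a Lyapunov pair whose composite function is as in (b), and for which
\begin{equation}\label{sharp}
\begin{aligned}
I_1&\le\eta D_1+\eta D_2,\\
I_2&\le\eta D_1+(1/\eb+\eta)D_2
\end{aligned}
\end{equation}
on all of $\R^n$. \QEDB
\end{itemize}
\end{theorem}

\vspace{0.1cm}
A pair satisfying \eqref{IC} gives (b) for every $\eb$ below its threshold. Conversely, \eqref{sharp} certifies the threshold $(1/\eb+2\eta)^{-1}$. This proves the next statement.

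\vspace{0.1cm}
\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a2}, a Lyapunov pair satisfying the interconnection conditions exists if and only if $\eps_{\max}>0$. In that case, the supremum of the certified thresholds over all such pairs is $\eps_{\max}$. \QEDB
\end{corollary}

\vspace{0.1cm}
Letting the pair or its weights depend on $\eps$ gains nothing. If \eqref{dot} is negative definite for one value of $\eps$, it is so for all smaller values, and (b) holds.

\vspace{0.1cm}
\begin{theorem}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a2}, system \eqref{sys} is $\eb$-fixed-time stable if and only if there are a Lyapunov pair and a continuous $\alpha:(0,\infty)\to(0,\infty)$ such that $\Psi=V+W$ satisfies
\begin{equation}\label{osgood}
\dot\Psi\le-\alpha(\Psi),\qquad T_\alpha:=\int_0^\infty\frac{dv}{\alpha(v)}<\infty,
\end{equation}
for all $\zeta\neq0$ and $\eps\in(0,\eb]$. In that case, the infimum of $T_\alpha$ over all such choices is $T^*$. Both statements remain true if the pair must also satisfy \eqref{sharp} for a given $\eta\in(0,\frac12)$. \QEDB
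\end{theorem}

\vspace{0.1cm}
Under more regularity, the value $\eps=0$ need not be tested.

\vspace{0.1cm}
\begin{theorem}\label{thm3}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold, and that:
\begin{itemize}
\item[(i)] for each measurable $a(\cdot)$ with values in $[0,1]$, solutions of $\zeta'=aX+(1-a)G$ are unique in forward time while they stay off $\cM$;
\item[(ii)] each point of $\cM\setminus\{0\}$ has a neighborhood on which $f$ and $h$ are Lipschitz and, for some $P\succ0$ and $C>0$,
\[
(z-\hat z)^\top P\big(g(x,z)-g(\hat x,\hat z)\big)\le0
\]
whenever $|z-\hat z|\ge C|x-\hat x|$.
\end{itemize}
Then both properties in Definition~\ref{defstab}, and the value of $T^*$ for an $\eb$-stable system, are unchanged if one only considers solutions of \eqref{sys} with piecewise constant $\eps(t)\in(0,\eb]$. \QEDB
\end{theorem}

\vspace{0.1cm}
Conditions (i) and (ii) hold in the classical setting, where $f,g$ are $C^1$ away from the origin and $\frac{\partial g}{\partial z}(x,h(x))$ is Hurwitz for $x\ne0$. There $P$ comes from the Lyapunov equation at the given point.

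\section{Proofs of the Main Results}\label{sec:proofs}
The proofs proceed through five lemmas. The first gives sufficiency. The next three build a function that decreases along $X$ and does not increase along $G$. The last turns that function into a pair.

\subsection{Composite Functions along $\eb$-Solutions}
\begin{lemma}\label{lem1}
If $\Psi$ is the composite function of a Lyapunov pair, then every $\eb$-solution satisfies
\[
\Psi(\zeta(1))-\Psi(\zeta(0))\le\int_0^1L_X\Psi(\zeta(s))\,dt(s).
\]
The same holds on every subinterval. \QEDB
\end{lemma}

\vspace{0.1cm}
\textsl{Proof:} Since $dx=f\,dt$, we have $dV=L_XV\,dt$. The set $\{s:\zeta(s)\notin\cM\}$ is a countable union of disjoint intervals. On their compact subintervals, \eqref{clocks} and $L_GW\le0$ give $dW\le L_XW\,dt$. By continuity, the increment of $W$ over each whole interval is at most the integral of $L_XW\,dt$ over it. As $W=0$ on $\cM$, these increments add up to $W(\zeta(1))-W(\zeta(0))$. Finally, $L_XW=0$ on $\cM$, because $W$ attains its minimum there. \QEDA

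\subsection{Chains}
A \emph{$\delta$-chain} is a polygon with vertices $\zeta_0,\dots,\zeta_k$, $k\ge0$, together with data $s_i>0$, $Y_i\in\{X,G\}$ and $p_i\in\R^n$ such that
\[
\zeta_i=\zeta_{i-1}+s_iY_i(p_i),\quad |\zeta_{i-1}-p_i|<\delta,\quad |\zeta_i-p_i|<\delta .
\]
Step $i$ is traversed at velocity $Y_i(p_i)$. We let $t$ and $\sigma$ be the accumulated durations of the $X$-steps and of the $G$-steps, and call the final value of $t$ the \emph{slow time} of the chain. Every sub-arc of a $\delta$-chain is a $\delta$-chain. No bound on $\sigma$ is assumed in the following lemma.

\vspace{0.1cm}
\begin{lemma}\label{lem2}
Let $\delta_j\to0$. Consider $\delta_j$-chains that lie in a fixed closed ball $B$ and have slow times at most $T$. After reparametrization, a subsequence of the curves $(t_j,\zeta_j)$ converges uniformly to an $\eb$-solution. \QEDB
\end{lemma}

\vspace{0.1cm}
\textsl{Proof:} We first bound the $\sigma$-time spent away from $\cM$. Fix $w>0$. The set $B\cap\{W_b\ge w\}$ is compact and misses $\cM$. So there is $c>0$ such that, for large $j$, we have $\langle\nabla W_b(\zeta),G(p)\rangle\le-c$ whenever $\zeta$ is in this set and $|p-\zeta|<\delta_j$.

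Consider the $C^1$ function $\max(W_b-w,0)^2$, which is bounded on $B$. It does not increase on $G$-steps, and it decreases on them at a rate of at least $2wc$ where $W_b\ge2w$. On $X$-steps it grows at a bounded rate, for a total time of at most $T$. Hence the $\sigma_j$-time spent in $\{W_b\ge2w\}$ is bounded for large $j$. Since each chain is finite, it is bounded over all $j$.

For integers $k\ge1$, let $b_k$ be such a bound for the set $\{W_b\ge1/k\}$, and put
\[
\omega(w)=\sum_{k:\,1/k\le w}\frac{2^{-k}}{1+b_k}.
\]
Then $\omega$ is nondecreasing, $\omega(w)>0$ for $w>0$, and $\int\omega(W_b)\,d\sigma_j\le1$. Let $\bar\sigma_j$ be the final value of $\sigma_j$. Parametrize the $j$th chain by $s$, where
\[
ds=dt_j+\Big(\omega(W_b)+\frac1{1+\bar\sigma_j}\Big)d\sigma_j,
\]
and extend it as a constant to $[0,T+2]$. Since $G$ has no $x$-component, $t_j$ and $x_j$ are Lipschitz in $s$, uniformly in $j$. On intervals where $W_b\ge w$, so are $\sigma_j$ and $z_j$, with a constant $\ell_w$.

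We claim that the $z_j$ are equicontinuous. Given $e>0$, choose $w>0$ so that $W_b\le w$ implies $|y|\le e$ on $B$. Let $s<s'$. If $W_b>w$ on $[s,s']$, the Lipschitz bound applies. Otherwise, let $s_1$ and $s_2$ be the first and last points of $[s,s']$ at which $W_b\le w$. Then
\begin{align*}
|z_j(s')-z_j(s)|\le{}&\ell_w(s'-s)+2e\\
&+|h(x_j(s_2))-h(x_j(s_1))|.
\end{align*}
The claim follows because $h$ is uniformly continuous on bounded sets.

By the Arzel\`a--Ascoli theorem, a subsequence of $(t_j,\zeta_j)$ converges uniformly to some $(t,\zeta)$. The points $p_i$, viewed as functions of $s$, also converge uniformly to $\zeta$, and $dt_j\to dt$ weakly. Thus $dx=f(\zeta)\,dt$. On a compact interval where $\zeta\notin\cM$, the $\sigma_j$ are uniformly Lipschitz for large $j$. After subtracting their initial values, a further subsequence converges, and the limit satisfies \eqref{clocks}. \QEDA

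\vspace{0.1cm}
\begin{lemma}\label{lem3}
Suppose that \eqref{KL} holds. For all $R,e>0$ there is $\delta>0$ such that every $\delta$-chain with $|\zeta_0|\le R$ and slow time $t$ satisfies $|\zeta_k|\le\beta(|\zeta_0|,t)+e$. \QEDB
\end{lemma}

\vspace{0.1cm}
\textsl{Proof:} Constant curves are $\eb$-solutions, so $\beta(r,0)\ge r$. We first consider slow times $t\le T$, for a fixed $T$. If the assertion fails, there are violating $\delta_j$-chains with $\delta_j\to0$. Stop each at the first point where $|\zeta|=\beta(|\zeta_0|,t)+e$. The stopped chains lie in a fixed ball, and Lemma~\ref{lem2} gives an $\eb$-solution that violates \eqref{KL}.

For the general case, choose $e'\in(0,R]$ with $\beta(e',0)+e'/2\le e$, and $T>0$ with $\beta(R,T)\le e'/2$. Take $\delta$ from the first part, with error $e'/2$. By induction, $|\zeta|\le e'$ at the slow times $T,2T,\dots$ Between these times, $|\zeta|\le\beta(e',0)+e'/2\le e$. \QEDA

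\vspace{0.1cm}
Write $\beta_0=\beta(\cdot,0)$, which is of class $\mathcal K_\infty$.

\vspace{0.1cm}
\begin{lemma}\label{lem4}
Suppose that \eqref{KL} holds, and let $A=\{r\le|\zeta|\le R\}$ with $0<r<R$. Then $\cT(A)<\infty$. For every $K>\cT(A)$ there is a smooth $U:\R^n\to[0,K]$ such that:
\begin{itemize}
\item $L_GU\le0$ and $L_XU\le0$ on $\R^n$, and $L_XU\le-1$ on $A$;
\item $U=0$ for $|\zeta|\le\frac12\beta_0^{-1}(r/4)$;
\item $U=K$ for $|\zeta|\ge\beta_0(2R)+2r$. \QEDB
\end{itemize}
\end{lemma}

\vspace{0.1cm}
\textsl{Proof:} An $\eb$-solution with both ends in $A$ has $\beta(R,t(1))\ge r$, so $\cT(A)<\infty$. Put $r'=\beta_0^{-1}(r/4)\le r/4$ and $R'=\beta_0(2R)+r$, and fix $K'\in(\cT(A),K)$. For small enough $\delta<r'/2$, the following hold:
\begin{itemize}
\item[(A)] $\delta$-chains with $|\zeta_0|\le2R$ satisfy $|\zeta_k|\le\beta(|\zeta_0|,t)+r/4$;
\item[(B)] $\delta$-chains with both ends within $\delta$ of $A$ have slow time at most $K'$.
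\end{itemize}
Property (A) is Lemma~\ref{lem3}. By (A), the chains in (B) lie in a fixed ball and satisfy $\beta(2R,t)\ge r/2$, so their slow times are bounded. If (B) failed for arbitrarily small $\delta$, Lemma~\ref{lem2} would give $\cT(A)\ge K'$.

Define the \emph{reward} of a $\delta$-chain to be the total duration of its $X$-steps with $p_i\in A$, plus a bonus $K$ if $|\zeta_k|>R'$. The first part is at most $K'$, by (B) applied to the arc from the first counted step to the last. Let $u(\zeta)$ be the smaller of $K$ and the supremum of the rewards of the $\delta$-chains starting at $\zeta$.

A small translation of the vertices of a chain, with the $p_i$ kept fixed, gives a $\delta$-chain with no smaller reward. So $u$ is lower semicontinuous, and hence measurable. The chain with $k=0$ shows that $u=K$ for $|\zeta|>R'$. By (A), no bonus is available from $|\zeta|\le2R$, so $u\le K'<K$ there. Again by (A), chains starting in $|\zeta|\le r'$ stay in $|\zeta|\le r/2$, so $u=0$ for $|\zeta|\le r'$.

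Let $Y\in\{X,G\}$ and $s>0$, and suppose that $\zeta$ and $\zeta+sY(p)$ are both at distance less than $\delta$ from $p$. Placing this step in front of a chain gives
\begin{equation}\label{dp}
u(\zeta+sY(p))\le u(\zeta)-s\,\iota,
\end{equation}
where $\iota=1$ if $Y=X$ and $p\in A$, and $\iota=0$ otherwise. The truncation at $K$ does no harm, since it is inactive within $\delta$ of $A$.

Let $U$ be the convolution of $u$ with a smooth probability density supported in the ball of radius $\delta/2$. Averaging \eqref{dp} over $\zeta$ gives $U(p+sY(p))\le U(p)-s\iota$ whenever $s|Y(p)|<\delta/2$. Letting $s\to0$ gives $L_YU(p)\le-\iota$. The values of $U$ near the origin and far from it follow from those of $u$. \QEDA

\subsection{Construction of the Pair}
Call $\Theta:\R^n\to\R_{\ge0}$ a \emph{gauge} of height $H\in(0,\infty]$ if it is continuous, positive definite and $C^1$ off the origin, with $\Theta<H$ everywhere and $\Theta\to H$ as $|\zeta|\to\infty$. For $0<a\le b<H$, the set $\{a\le\Theta\le b\}$ is then compact and misses the origin.

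\vspace{0.1cm}
\begin{lemma}\label{lem5}
Let $\Theta$ be a gauge of height $H$ with $L_X\Theta<0$ and $L_G\Theta\le0$ off the origin, and let $\eta\in(0,\frac12)$. There is a Lyapunov pair satisfying \eqref{sharp} with $V+W=\rho\circ\tilde\Theta$, where:
\begin{itemize}
\item $\tilde\Theta$ is a gauge of height $H$ with $L_X\tilde\Theta\le(1-\eta)L_X\Theta$ off the origin;
\item $\rho:[0,H)\to[0,\infty)$ is a $C^1$ bijection with $\rho'>0$ on $(0,H)$. \QEDB
\end{itemize}
\end{lemma}

\vspace{0.1cm}
\textsl{Proof: Step 1 (strict decrease along $G$).} Choose a smooth positive function $m$ on $(0,H)$ such that, off the origin,
\begin{gather*}
|m'(\Theta)|W_b\le\tfrac\eta2,\qquad m(\Theta)|L_XW_b|\le\tfrac\eta2|L_X\Theta|,\\
m(\Theta)W_b\le\min\{\Theta,\tfrac12(H-\Theta)\}.
\end{gather*}
A locally finite sum of bump functions with small coefficients will do. Then $\tilde\Theta=\Theta+m(\Theta)W_b$, with $\tilde\Theta(0)=0$, is a gauge of height $H$. For $Y\in\{X,G\}$,
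\[
L_Y\tilde\Theta=(1+m'(\Theta)W_b)L_Y\Theta+m(\Theta)L_YW_b .
\]
Hence $L_X\tilde\Theta\le(1-\eta)L_X\Theta$, and $L_G\tilde\Theta<0$ off $\cM$.

Next choose a $C^1$ bijection $\rho_0:[0,H)\to[0,\infty)$, with $\rho_0'>0$ on $(0,H)$, such that $\rho_0'(v)\max_{\tilde\Theta=v}|\nabla\tilde\Theta|\to0$ as $v\to0$. Then $\Psi^0=\rho_0\circ\tilde\Theta$ is $C^1$ on $\R^n$ and radially unbounded.

\textsl{Step 2 (splitting).} For each $x$, the function $\Psi^0(x,\cdot)$ attains its minimum. At a minimizer $L_G\Psi^0=0$, so the only minimizer is $h(x)$. Put $V^0(x)=\Psi^0(x,h(x))$ and $W^0=\Psi^0-V^0$. Minimality gives
\begin{align*}
V^0(\hat x)-V^0(x)&\le\Psi^0(\hat x,h(x))-\Psi^0(x,h(x)),\\
V^0(\hat x)-V^0(x)&\ge\Psi^0(\hat x,h(\hat x))-\Psi^0(x,h(\hat x)).
\end{align*}
Since $h$ is continuous, $V^0$ is $C^1$ with $\frac{\partial V^0}{\partial x}=\frac{\partial\Psi^0}{\partial x}(x,h(x))$, as in Danskin's theorem. Mark the quantities associated with $(V^0,W^0)$ by a superscript $0$. Then $D_1^0(x)=-L_X\Psi^0(x,h(x))$ and $D_2^0=-L_G\Psi^0$, so $(V^0,W^0)$ is a Lyapunov pair.

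\textsl{Step 3 (separating the interconnection terms).} Both $I_1^0$ and $I_2^0$ vanish on $\cM$. Therefore the open set
\[
\cN=\{\zeta:\ |I_1^0|+|I_2^0|<\eta D_1^0\}
\]
contains $\cM\setminus\{0\}$. For $j\in\mathbb Z$, the set $S_j=\{2^j\le\Psi^0\le2^{j+1}\}\setminus\cN$ is compact and misses $\cM$. So there are $d_j\in(0,2^{j-1}]$ and $\Lambda_j\ge1$ with
\[
W^0\ge d_j,\qquad D_1^0+|I_1^0|\le\eta\Lambda_jD_2^0\qquad\text{on }S_j.
\]
Take a continuous $\lambda>0$ on $(0,\infty)$ with $\lambda\ge(\log\Lambda_j)/d_j$ on $[2^{j-1},2^{j+1}]$ for every $j$. Define $\rho_1$ by $\rho_1(0)=0$ and $\rho_1'(v)=\exp\int_1^v\lambda$. This function is convex, $C^1$ on $[0,\infty)$, and of class $\mathcal K_\infty$. On $S_j$,
\begin{equation}\label{ratio}
\rho_1'(V^0)\le\rho_1'(\Psi^0-d_j)\le\rho_1'(\Psi^0)/\Lambda_j .
\end{equation}

Set $\rho=\rho_1\circ\rho_0$, $\Psi=\rho_1(\Psi^0)$, $V=\rho_1(V^0)$ and $W=\Psi-V$. Then $(V,W)$ is a Lyapunov pair, with
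\begin{gather*}
D_1=\rho_1'(V^0)D_1^0,\qquad D_2=\rho_1'(\Psi^0)D_2^0,\\
I_1=\rho_1'(V^0)I_1^0,\\
I_2=\rho_1'(\Psi^0)L_F\Psi^0-\rho_1'(V^0)L_FV^0 .
\end{gather*}

On $\cN$ we have $I_1\le\eta D_1$. We also have $L_F\Psi^0=-D_1^0+I_1^0+I_2^0<0$ there. Since $\rho_1'(\Psi^0)\ge\rho_1'(V^0)$, it follows that $I_2\le\rho_1'(V^0)I_2^0\le\eta D_1$.

On each $S_j$, \eqref{ratio} gives $D_1+|I_1|\le\eta D_2$. Moreover, $L_X\Psi<0$ means that $L_F\Psi<D_2/\eb$. Hence
\[
I_2=L_F\Psi+D_1-I_1\le(1/\eb+\eta)D_2 .
\]
At the origin all terms vanish. This proves \eqref{sharp}. \QEDA

\subsection{Proofs of Theorems~\ref{thm1} and~\ref{thm2}}
We repeatedly use the identity $F+G/\eps=X+(1/\eps-1/\eb)G$. If $L_G\Psi\le0$, it gives $\dot\Psi\le L_X\Psi$ for all $\eps\in(0,\eb]$.

\textsl{(c)$\Rightarrow$(b)} is immediate.

\textsl{(b)$\Rightarrow$(c):} Taking $\eps=\eb$ gives $L_X\Psi<0$ off the origin, and letting $\eps\to0$ gives $L_G\Psi\le0$. Apply Lemma~\ref{lem5} to $\Theta=\Psi$.

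\textsl{(c)$\Rightarrow$(a):} Let $\Psi=V+W$. By compactness of its level bands, there is a continuous $\alpha>0$ on $(0,\infty)$ with $L_X\Psi\le-\alpha(\Psi)$ off the origin. By Lemma~\ref{lem1}, $\Psi$ is nonincreasing along $\eb$-solutions, and $\alpha(\Psi)\,dt\le-d\Psi$ while $\zeta\neq0$. So, if $\zeta(1)\ne0$,
\begin{equation}\label{time}
t(1)\le\int_{\Psi(\zeta(1))}^{\Psi(\zeta(0))}\frac{dv}{\alpha(v)} .
\end{equation}
This gives uniform global stability and uniform global attractivity, which together yield a bound of the form \eqref{KL}.

\textsl{(a)$\Rightarrow$(c):} Take increasing radii $r_k$, $k\in\mathbb Z$, that tend to $0$ as $k\to-\infty$ and to $\infty$ as $k\to\infty$. Let $A_k=\{r_k\le|\zeta|\le r_{k+1}\}$, choose $K_k>\cT(A_k)$, and let $U_k$ be given by Lemma~\ref{lem4}. Choose weights $\theta_k>0$ with $H=\sum_k\theta_kK_k<\infty$, and put
\begin{equation}\label{Theta}
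\Theta=\sum_{k\in\mathbb Z}\theta_kU_k .
\end{equation}
The series converges uniformly. Thus $\Theta$ is continuous, $\Theta(0)=0$, and $\Theta\to H$ at infinity. By the last two items of Lemma~\ref{lem4}, all but finitely many terms are constant near any given $\zeta\ne0$. So $\Theta$ is smooth off the origin, with $L_G\Theta\le0$, and $L_X\Theta\le-\theta_k$ on $A_k$. In particular, $\Theta$ has no extremum off the origin, so $0<\Theta<H$ there. Hence $\Theta$ is a gauge, and Lemma~\ref{lem5} gives (c). This completes the proof of Theorem~\ref{thm1}.

We turn to Theorem~\ref{thm2}. If \eqref{osgood} holds, the system is $\eb$-stable and \eqref{time} holds with the given $\alpha$. So $T^*\le T_\alpha$. The transit times in \eqref{ends} are bounded by the two tails of the integral $T_\alpha$, and therefore tend to zero.

Conversely, suppose that the system is $\eb$-fixed-time stable, and let $\eta\in(0,\frac12)$. By \eqref{ends}, the radii can be chosen so that $\sum_{k\ne0}\cT(A_k)\le\eta$. Also $\cT(A_0)\le T^*$. In \eqref{Theta}, take $K_k=\cT(A_k)+2^{-|k|}\eta$ and $\theta_k=1$. Then $H\le T^*+4\eta$, and $L_X\Theta\le-1$ off the origin.

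The pair given by Lemma~\ref{lem5} satisfies \eqref{sharp} and $L_X\Psi\le-\alpha(\Psi)$, where $\alpha=(1-\eta)\rho'\circ\rho^{-1}$. Substituting $v=\rho(s)$ gives
\[
T_\alpha=\frac{H}{1-\eta}\le\frac{T^*+4\eta}{1-\eta}.
\]
Decreasing $\eta$ only strengthens \eqref{sharp}, so letting $\eta\to0$ proves all the remaining claims. \QEDA

\subsection{Proof of Theorem~\ref{thm3}}
Call a solution of \eqref{sys} with piecewise constant $\eps(t)\in(0,\eb]$ \emph{ordinary}. Call an $\eb$-solution \emph{attainable} if, for any initial states converging to $\zeta(0)$, there are ordinary solutions from these states whose durations and final states converge to $t(1)$ and $\zeta(1)$. Concatenations of attainable solutions are attainable. We show that every $\eb$-solution that avoids the origin is attainable.

\textsl{Step 1 (finite $\sigma$).} Consider two solutions of \eqref{clocks} with the same clocks $t,\sigma$, inside a neighborhood as in (ii). Denote their difference by $(\Delta x,\Delta z)$. The quantity $\Delta z^\top P\Delta z$ cannot increase while $|\Delta z|\ge C|\Delta x|$. Hence
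\begin{equation}\label{incr}
|\Delta z(s)|\le C_1\Big(|\Delta z(0)|+\max_{[0,s]}|\Delta x|\Big),
\end{equation}
with $C_1$ independent of the clocks. As $f$ is Lipschitz there, Gronwall's inequality extends the uniqueness in (i) to $\R^n\setminus\{0\}$.

Suppose now that \eqref{clocks} holds on all of $[0,1]$. With $t+\sigma$ as the parameter, it reads $\zeta'=aX+(1-a)G$ for a measurable $a$ with values in $[0,1]$. Take step functions $a_j$ with values in $(0,1]$ that converge to $a$ in $L^1$. The corresponding solutions are ordinary, with $1/\eps=1/\eb+(1-a_j)/a_j$. If their initial states converge to $\zeta(0)$, they converge to $\zeta$, by the Arzel\`a--Ascoli theorem and uniqueness. So $\zeta$ is attainable.

\textsl{Step 2 (near $\cM$).} By subdivision and Step~1, it remains to treat an $\eb$-solution that stays as close as we like to a point of $\cM\setminus\{0\}$. We work in a compact neighborhood of this point as in (ii). Fix $e>0$. The open sets $\{s:y\ne0\}$ and $\{s:|y|<e\}$ cover $[0,1]$. So $[0,1]$ splits into finitely many closed intervals of two alternating kinds, with $y\ne0$ on the first kind and $|y|<e$ on the second.

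Starting from any state within $e$ of $\zeta(0)$, build a curve as follows. On an interval of the first kind, solve \eqref{clocks} with the clocks of $\zeta$. On an interval of the second kind, choose $w>0$ so that $W_b\le w$ implies $|y|\le e$ in the neighborhood. Run the boundary layer until $W_b\le w$. Then run \eqref{sys} for the same increment of $t$, with a constant $\eps$ so small that $\dot W_b<0$ on $\{W_b=w\}$. Assumption~\ref{a2} makes both operations possible.

Use \eqref{incr} on intervals of the first kind, and the Lipschitz property of $h$ on those of the second. Outside the inserted boundary layer arcs, on which $t$ is constant, the difference between the two curves satisfies
\[
|\Delta z(s)|\le C_2\Big(e+\max_{[0,s]}|\Delta x|\Big).
\]
The constant $C_2$ does not depend on the number of intervals, because each interval of the second kind resets the error in $y$ to at most $2e$. Gronwall's inequality gives a final error of order $e$. The same estimate keeps the curve in the neighborhood for small $e$, since by (ii) the boundary layer arcs do not increase $y^\top Py$. The new curve has a finite $\sigma$, so Step~1 applies to it. Letting $e\to0$ shows that $\zeta$ is attainable.

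\textsl{Step 3.} If \eqref{KL} holds for ordinary solutions, it now holds for all $\eb$-solutions that avoid the origin. No $\eb$-solution can leave the origin, as one sees by applying this bound from just after its last zero. So \eqref{KL} holds in general. Attainability also shows that $\cT(A)$ is unchanged for every open $A\subset\R^n\setminus\{0\}$. \QEDA

\section{The Margin of a Fixed-Time Gradient Flow}\label{sec:grad}
Corollary~\ref{cor} works in two directions. One pair gives a lower bound on the margin, and one nonconvergent $\eb$-solution gives an upper bound on the thresholds of \emph{all} pairs. We apply both to the closed loop of \cite[Sec.~IV]{TKP}, without its linear drift term:
\begin{equation}\label{grad}
\dot x=-k\cF(\nabla\phi(z)),\qquad \eps\dot z=-\nu\cF(z-x).
\end{equation}
Here $\cF(v)=|v|^{p_1-1}v+|v|^{p_2-1}v$, $0<p_1<1<p_2$, and $k,\nu>0$.

\vspace{0.1cm}
\begin{proposition}\label{propgrad}
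Let $\phi$ be strongly convex, with minimizer $0$ and $L$-Lipschitz gradient. Then \eqref{grad} is $\eb$-fixed-time stable for
\begin{equation}\label{low}
\eb=\frac{\nu}{2k}\min_i(2L)^{-p_i}.
\end{equation}
If $\phi$ is quadratic and $L$ is the largest eigenvalue of its Hessian, then $\eps_{\max}\le\frac{4\nu}{k}\min_i(4/L)^{p_i}$. \QEDB
\end{proposition}

\vspace{0.1cm}
\textsl{Proof:} Take $V=\phi(x)-\phi(0)$ and $W=\frac L2|y|^2$, and put $w=\nabla\phi(z)$. Since $|\nabla\phi(x)-Ly-w|\le2L|y|$,
\[
\dot\Psi\le\sum_i\Big(-k|w|^{1+p_i}+2kL|y||w|^{p_i}-\tfrac{L\nu}{\eps}|y|^{1+p_i}\Big).
\]
Young's inequality gives
\[
2L|y||w|^{p}\le\frac{p\,|w|^{1+p}+(2L|y|)^{1+p}}{1+p}.
\]
Thus, for $\eps\le\eb$, we have $\dot\Psi\le-c\sum_i(|w|^{1+p_i}+|y|^{1+p_i})$ with $c>0$ independent of $\eps$. By strong convexity, $\Psi$ is at most a constant times $|w|^2+|y|^2$. So $\dot\Psi\le-c'\sum_i\Psi^{(1+p_i)/2}$, and Theorem~\ref{thm2} applies.

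For the upper bound, restrict $x$ and $z$ to the line of an eigenvector for $L$, and start at $x=z=r>0$ with a constant $\eps$. While $x\ge-r$ and $z\ge r/2$, we have $x\le z\le r$ and
\[
\Big|\frac{\dot z}{\dot x}\Big|\le\frac{\nu\,\cF(2r)}{k\eps\,\cF(Lr/2)} .
\]
The right side tends to $\frac{\nu}{k\eps}(4/L)^{p_1}$ as $r\to0$, and to $\frac{\nu}{k\eps}(4/L)^{p_2}$ as $r\to\infty$. If $\eps$ exceeds the stated bound, it is below $\frac14$ for some $r$. Then $x$ reaches $-r$ before $z$ falls to $r/2$, and a boundary layer arc leads to $(-r,-r)$. By symmetry this motion can be repeated forever, which contradicts \eqref{KL}. \QEDA

\vspace{0.1cm}
For quadratic costs, the best threshold of the composite method is therefore $\frac\nu k\min_iL^{-p_i}$, up to factors that depend only on $p_1,p_2$. It does not deteriorate with the dimension or the condition number. The numerical example of \cite{TKP} has $p_1=\frac23$, $p_2=\frac53$ and $L<7$. For these values, \eqref{low} exceeds $6\cdot10^{-3}\,\nu/k$.

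\section{Planar Examples}\label{sec:ex}
\subsection{Constant Parameters Are Not Enough}
Let $p,q\in(0,1)$, and consider
\begin{subequations}\label{ex}
\begin{align}
\dot x&=-\lceil z\rfloor^p-z^3,\\
\eps\dot z&=-\lceil z-x\rfloor^q-(z-x)^3.
\end{align}
\end{subequations}
Its reduced and boundary layer dynamics are fixed-time stable. For $q\le p$, the composite method succeeds \cite[Sec.~III-C]{TKP2}. The next result shows that, for this system, the restriction $q\le p$ belongs to the method.

\vspace{0.1cm}
\begin{proposition}\label{propex}
Let $p<q$. For every constant $\eps>0$, the origin of \eqref{ex} is globally asymptotically stable with a bounded settling time. However, $\eps_{\max}=0$. Hence no Lyapunov pair makes \eqref{dot} negative definite, for any value of $\eps$. \QEDB
\end{proposition}

\vspace{0.1cm}
\textsl{Proof:} Fix $\eps$. Put $u=x-z$, $a(z)=\lceil z\rfloor^p+z^3$ and $b(u)=(\lceil u\rfloor^q+u^3)/\eps$. Then $\dot z=b(u)$ and $\dot u=-a(z)-b(u)$. The energy $E=\int_0^za+\int_0^ub$ satisfies $\dot E=-b(u)^2$. The invariance principle gives global asymptotic stability, which is uniform on compact sets \cite{CLS}.

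The same argument applies to the cubic part of the vector field. By Rosier's theorem \cite{rosier}, this homogeneous field has a $C^1$ Lyapunov function $Q$ that is homogeneous of degree two. The other terms are of lower order at infinity, so $\dot Q\le-cQ^2$ along \eqref{ex} outside a ball. Thus all solutions enter a fixed compact set within a bounded time.

Near the origin, put $\gamma=2q/(1+q)<1$ and $\tilde E=E+\theta E^{\gamma-1}zu$, with $\theta>0$. We have $|z|=O(E^{1/(1+p)})$ and $|u|=O(E^{1/(1+q)})$. Both $E^{\gamma-1}zu$ and $zb(u)$ are therefore $O(E^{\frac1{1+p}+\frac q{1+q}})$, which is $o(E)$ because $p<q$. Using $za(z)+ub(u)\ge E$, we get
\[
\tfrac d{dt}(zu)\le2ub(u)-E+o(E).
\]
Since $E$ is at least a constant times $|u|^{1+q}$, we also have $E^{\gamma-1}ub(u)\le Cb(u)^2$. Therefore
\[
\dot{\tilde E}\le-(1-2C\theta-o(1))\,b(u)^2-\theta(1-o(1))E^\gamma .
\]
For small $\theta$, this is at most $-\frac\theta2\tilde E^\gamma$ near the origin. So the settling time is bounded near the origin, and hence globally.

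Now let $\eb>0$ be arbitrary, and start at $x=z=r$ with $\eps=\eb$ and $r>0$ small. While $|x|\le2r$ and $r/2\le z\le2r$, we have $\dot x\le-(r/2)^p$ and $\dot z=O(r^q)$. So $x$ reaches $-2r$ in time $O(r^{1-p})$, during which $z$ moves by $O(r^{1-p+q})=o(r)$. A boundary layer arc then leads to $(-2r,-2r)$. By symmetry, this doubling can be repeated until the amplitude exceeds a fixed number. This contradicts \eqref{KL}. The last claim follows from Theorem~\ref{thm1} and the remark after Corollary~\ref{cor}. \QEDA

\subsection{The Diagonal Terms Are Needed}
Consider $\dot x=-z^3$, $\eps\dot z=-(z-x)^3$. With $V=\frac12x^2$ and $W=\frac12y^2$,
\[
\dot\Psi=-(x-y)(x+y)^3-y^4/\eps .
\]
This is negative definite for small $\eps$, so $\eps_{\max}>0$. The conditions of \cite{SK} imply $I_1\le\chi\sqrt{D_1D_2}$ for some constant $\chi$, and no Lyapunov pair satisfies this. Indeed, fix $x>0$, so that $V'(x)>0$, and let $y\uparrow0$. Then $I_1$ is positive and of order $|y|$, whereas $\sqrt{D_2}=O(|y|^{3/2})$.

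\subsection{A Fixed-Time Boundary Layer Is Not Needed}
Let $\mu(\zeta)=|\zeta|^{-1/2}+|\zeta|$, and consider
\[
\dot x=-\mu(\zeta)z,\qquad\eps\dot z=-\mu(\zeta)(z-x),
\]
extended continuously to the origin. The same pair gives $\dot\Psi=-\mu(\zeta)\big(x^2+(1/\eps-1)y^2\big)$. By Theorem~\ref{thm2}, the system is $\eb$-fixed-time stable for every $\eb<1$. For $x\neq0$ its boundary layer is smooth, and so does not converge in finite time. Thus the fixed-time decay of $W$ assumed in \cite{TKP} cannot be added to the conclusion of Theorem~\ref{thm2}.

\section{Conclusions}\label{sec:concl}
For continuous singularly perturbed systems with a continuous quasi-steady state and a boundary layer Lyapunov function, composite Lyapunov functions exist exactly when stability survives arbitrary variations of $\eps$ in an interval $[0,\eb]$. For this property, and with the interconnection conditions \eqref{IC}, the method loses nothing in the threshold. In the fixed-time case it loses nothing in the settling time either. A poor estimate therefore comes from the chosen functions and bounds, or from a real difference between constant and varying $\eps$. Proposition~\ref{propex} shows that this difference can be as large as possible. Our construction is not explicit, and computing near-optimal pairs remains open, as do converse theorems for systems with inputs and for more than two time scales.

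\end{document}
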